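# How Many Errors Does Generalized Bradley-Terry Decoding Correct?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Bradley-Terry model turns the binary outputs of an error correcting output code into class probabilities, and the most probable class is then predicted. This paper asks how much of the code's ability to correct errors survives that step. For worst-case errors and dense codes, we find the exact correctable fraction of the minimum distance for every number of classes. It is less than one half and decreases to $2\sqrt3-3$. If the code has zeros, a single error can defeat the method, however large the distance. For independent errors, calibrated outputs and random codes of any density, we find the exact capacity of the method. It equals Shannon's limit if and only if the code is dense. We also determine the limiting probability assigned to the true class. Near capacity it is arbitrarily small, although the prediction is correct with probability tending to one.

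**Keywords:** Bradley-Terry model, Error correcting output codes, Probability estimates, Decoding radius, Channel capacity

## 1. Introduction

Error correcting output codes (ECOC) reduce a problem with $k$ classes to $m$ binary problems (Dietterich and Bakiri, 1995; Allwein et al., 2000). The $i$th problem opposes two disjoint sets of classes $I_i^+$ and $I_i^-$, and its classifier reports a probability $r_i$ in favor of $I_i^+$. For a probability vector $\mathbf p$, let

$$q_i^+=\sum_{j\in I_i^+}p_j,\qquad q_i^-=\sum_{j\in I_i^-}p_j,\qquad q_i=q_i^++q_i^-.$$

Class probabilities are estimated by minimizing

$$l(\mathbf p)=-\sum_{i=1}^m\left(r_i\log\frac{q_i^+}{q_i}+(1-r_i)\log\frac{q_i^-}{q_i}\right).\tag{1}$$

Hastie and Tibshirani (1998) introduced this criterion for pairwise problems, and Zadrozny (2002) considered general codes. Huang et al. (2006) identified it with the negative log-likelihood of a Bradley-Terry model for teams and gave a convergent algorithm. They predict the class with the largest $p_j$. We call this rule *Bradley-Terry decoding*.

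The purpose of a long code is to survive mistakes of the binary classifiers. Guarantees of this kind are known for Hamming and loss-based decoding (Allwein et al., 2000; Klautau et al., 2003). Recent work studies the consistency and the error exponent of product decoding (Kumoi, 2026; Kumoi et al., 2026). All these rules score each class separately. In (1), by contrast, many wrong classes can together explain outputs that none of them explains alone, so those analyses do not apply. Huang et al. (2006) observed test errors close to those of loss-based decoding, but we know of no guarantee for general codes.

This paper determines the error correcting ability of Bradley-Terry decoding in the two standard senses of coding theory. Section 2 fixes notation and reviews two known cases. Section 3 treats worst-case errors, and Section 4 treats random errors. Section 5 concludes. The longer proofs are in the appendices.

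## 2. Bradley-Terry Decoding

In (1) we take $0\log0=0$, and we set $l(\mathbf p)=\infty$ if some $q_i=0$. The code is the matrix whose entry $x_{ji}$ is $+$, $-$ or $0$ according as class $j$ is in $I_i^+$, in $I_i^-$, or in neither. It is *dense* if it has no zeros. Outputs are *hard* if every $r_i$ is 0 or 1. The true class is denoted by $y$.

The *distance* between two classes is the number of problems that put them on opposite sides, and $\Delta$ is the smallest such distance. Define

$$e_j=\sum_{i:j\in I_i^+}(1-r_i)+\sum_{i:j\in I_i^-}r_i.\tag{2}$$

For hard outputs, $e_y$ is the number of classifiers that are wrong. A classifier whose problem does not involve $y$ has no right answer and is not counted.

Since $e_y+e_j\ge\Delta$ for all $j\ne y$, the rule that picks the smallest $e_j$ is correct whenever $e_y<\Delta/2$. Bradley-Terry decoding agrees with this rule for two codes: "one-against-one" (Hastie and Tibshirani, 1998) and "one-against-the rest" (Huang et al., 2006, Theorem 5). Their distances are only 1 and 2.

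## 3. Worst-case Errors

In this section the outputs are arbitrary, subject to a bound on $e_y$.

### 3.1 Dense Codes

For $k\ge3$, write $b=(1-2w)/(k-2)$ and define

$$c_k=\min_{0\le w\le1/2}\ \frac{1-w+w(w-b)}{2-w-b}.\tag{3}$$

**Theorem 1** *Let $k\ge3$.*

1. *For every dense code and all outputs with $e_y<c_k\Delta$, every minimizer of (1) satisfies $p_y>p_j$ for all $j\ne y$.*
2. *For every $c>c_k$, there are a dense code on $k$ classes and hard outputs with $e_y<c\Delta$ such that (1) has a unique minimizer, and it satisfies $p_y<p_t$ for some $t$.*

Appendix A contains the proof. The ratio in (3) equals

$$\frac12-\frac{(1-2w)(w-b)}{2(2-w-b)}.$$

Hence $c_k<1/2$, the minimum is attained in $1/k<w<1/2$, and $c_k$ decreases with $k$. At the minimum, the numerator in (3) minus $c_k$ times the denominator has a double root in $w$. Its discriminant shows that $c_k$ is the positive solution of

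$$(k-4)^2c^2+(6k^2-10k-8)c=3k^2-6k-1.$$

| $k$ | 3 | 4 | 10 | 26 | $\infty$ |
|---|---|---|---|---|---|
| $c_k$ | $6\sqrt2-8\approx0.485$ | $23/48\approx0.479$ | $0.470$ | $0.466$ | $2\sqrt3-3\approx0.464$ |

The extremal code is "one-against-the rest" with repeated columns. For example, let four classes face the rest $20,28,28$ and $28$ times. Suppose the single class always loses, except that class 2 wins three times. Then $\Delta=48$ and $(e_1,\ldots,e_4)=(23,25,31,31)$, so class 1 is within half the distance. Yet the minimizer is $(3,3,1,1)/8$, which does not separate classes 1 and 2.

### 3.2 Codes with Zeros

No positive fraction of the distance is guaranteed once zeros are allowed. The infimum of $l$ may now be unattained, so we state the result for all nearly optimal points.

**Theorem 2** *For every integer $\Delta\ge1$ there are a code of minimum distance $\Delta$, with $k=3\Delta+4$ and $m=O(\Delta^3)$, and hard outputs with $e_y=1$, such that*

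$$l(\mathbf p)\le\inf l+\log2\quad\text{implies}\quad p_y\le4^{-\Delta}\max_{j\ne y}p_j.$$

The construction is given in Appendix B. It uses classifiers that do not involve $y$ to magnify the one real error. Takenouchi and Ishii (2011) noted that such classifiers obscure the prediction and proposed a modified model.

## 4. Random Errors

We now consider the random codes of Allwein et al. (2000), whose length is proportional to $\log k$.

**Assumption 1** *The entries $x_{ji}$ are independent, with distribution $\pi=(\theta/2,\theta/2,1-\theta)$ on $(+,-,0)$, where $0<\theta\le1$. The pairs $(x_{yi},r_i)$ are independent copies of a pair $(X,r)$ with finitely many values, and are independent of the other rows. Finally, $m\to\infty$ and $(\log k)/m\to R>0$.*

The "sparse" code of Huang et al. (2006) corresponds to $\theta=1/2$ and $R=(\log2)/15$. Their "dense" code corresponds to $\theta=1$ and $R=(\log2)/10$, except that they make each split exactly even.

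The next assumption says that the classifiers are calibrated and not useless.

**Assumption 2** *We have $0<r<1$, $P(X=+\mid r)=r\,P(X\ne0\mid r)$, and $P(X\ne0,\ r\ne1/2)>0$.*

Nothing more is required of the output when $X=0$.

### 4.1 The Capacity of Bradley-Terry Decoding

Call a sequence of estimates an *approximate minimizer* if $(l(\mathbf p)-\inf l)/m\to0$ in probability. Let $H(\mu)=-\mu\log\mu-(1-\mu)\log(1-\mu)$, and define

$$\phi(\mu)=-\log\left(1-\theta+\frac\theta2e^{H(\mu)}\right),\qquad R_\theta=E\,\phi(r).\tag{4}$$

**Theorem 3** *Suppose Assumptions 1 and 2 hold.*

1. *There is $R_0\in[0,R_\theta)$, with $R_0=0$ if $\theta=1$, such that for each $R\in(R_0,R_\theta)$ every approximate minimizer satisfies*
$$p_y\to\alpha(R)\quad\text{and}\quad\max_{j\ne y}p_j\to0\quad\text{in probability},\tag{5}$$
*for a constant $\alpha(R)\in(0,1)$. Moreover, $\alpha(R)\to0$ as $R\uparrow R_\theta$.*
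2. *If $R>R_\theta$, then with probability tending to one, (1) has a global minimizer with $p_y=0$.*

Appendices C to E give the proof. Thus $R_\theta$ is the *capacity* of Bradley-Terry decoding: it is the supremum of the rates at which every approximate minimizer predicts $y$ with probability tending to one.

For dense codes, part 1 covers the algorithm of Huang et al. (2006). With a barrier term of weight $\gamma$, their Theorem 4 gives convergence to the minimizer of $l(\mathbf p)-\gamma\sum_j\log p_j$. By convexity, the value of $l$ there is within $k\gamma$ of the minimum, so $k\gamma=o(m)$ suffices.

### 4.2 A Limit Problem

The constant $\alpha(R)$ comes from a problem of fixed size. Identify the symbols $+,-,0$ with the unit vectors, omitting the third coordinate if $\theta=1$. For a probability vector $u=(u_+,u_-,u_0)$, put

$$q(u)=u_++u_-,\qquad \mu(u)=u_+/q(u),\qquad K(u)=\mathrm{KL}(u\,\|\,\pi).$$

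Let $\ell_r(\mu)=-r\log\mu-(1-r)\log(1-\mu)$. A *profile* $z$ assigns a probability vector to each possible value of $\omega=(X,r)$. Consider

$$\begin{aligned}\min_{\alpha,z}\quad&E\,\ell_r\big(\mu(\alpha X+(1-\alpha)z)\big)\\ \text{subject to}\quad&0\le\alpha\le1,\quad E\,K(z)\le R,\end{aligned}\tag{6}$$

where $\mu$ is read as $r$ when $q=0$.

The profile describes a mixture of wrong classes, and the constraint says which profiles can be found among $e^{mR}$ random rows. We show that $\alpha(R)$ is the optimal $\alpha$ in (6). The main work is to prove that no single wrong class keeps a positive share, although $l$ is not convex for $\theta<1$.

The constraint in (6) goes back to Dyer et al. (1992), who showed that the convex hull of exponentially many random binary vectors contains an entropy ball. Kaibel (2003) used this fact to find when a few such vectors span a face. For $\theta=1$, part 2 of Theorem 3 follows from the result of Dyer et al. Those papers do not study the weights in a best approximation to a point outside the hull, which is what part 1 requires.

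### 4.3 Comparison with Shannon's Limit

Let $y$ be uniformly distributed. By the channel coding theorem and Fano's inequality, the best decoder for these random codes succeeds when $R<I(X;r)$, and no decoder succeeds when $R>I(X;r)$. Here $I$ is the mutual information.

**Theorem 4** *Under Assumptions 1 and 2, $R_\theta\le I(X;r)$, with equality if and only if $\theta=1$.*

To prove this, define for $0<\mu<1$

$$v_\mu=(1-\mu,-\mu,0),\qquad \nu_\mu=\pi\exp\big(\phi(\mu)+\operatorname{logit}(\mu)\,v_\mu\big),$$

with operations taken coordinatewise. Note that $v_\mu\cdot u=u_+-\mu\,q(u)$. By (4), $\nu_\mu$ is a probability vector, and $v_\mu\cdot\nu_\mu=0$. Substitution gives

$$K(z)=\phi(\mu)+\mathrm{KL}(z\,\|\,\nu_\mu)\qquad\text{whenever }v_\mu\cdot z=0.\tag{7}$$

Calibration means that $v_r\cdot E[X\mid r]=0$. Therefore

$$I(X;r)=E\,K(E[X\mid r])=R_\theta+E\,\mathrm{KL}\big(E[X\mid r]\,\|\,\nu_r\big).$$

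If $\theta=1$, then $E[X\mid r]=(r,1-r)=\nu_r$. If $\theta<1$, the last term can vanish only if $P(X=0)=(1-\theta)Ee^{\phi(r)}$. This is impossible, because $P(X=0)=1-\theta$ and $\phi\ge0$ vanishes only at $1/2$. Theorem 4 follows.

For example, take $\theta=1/2$ and $r\in\{\eta,1-\eta\}$, with both values equally likely when $X=0$. As $\eta\to0$, the best decoder needs about $2\log_2k$ classifiers. Bradley-Terry decoding needs about $\log k/\log(4/3)\approx2.41\log_2k$.

### 4.4 Hard Outputs

Noisy hard outputs are not calibrated, but dense codes still reach Shannon's limit.

**Theorem 5** *Suppose Assumption 1 holds with $\theta=1$, and each output is hard and is wrong with probability $\eta\in(0,1/2)$, independently of $X$. If $R<\log2-H(\eta)$, then every approximate minimizer satisfies (5), where $\alpha(R)\in(0,1)$ is the optimal $\alpha$ in (6).*

This is proved together with Theorem 3. By symmetry, an optimal profile can be taken to give the reported side a mass $a$ when the output is right and a mass $a'$ when it is wrong. The optimality conditions of Appendix C then become

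$$\alpha=1-\frac\eta{1-a},\qquad(1-\eta)(1-a)\operatorname{logit}a=\eta\,a'\operatorname{logit}a',$$

$$(1-\eta)H(a)+\eta H(a')=\log2-R.$$

At the length $m=10\log_2k$, Theorem 5 applies up to $\eta\approx0.316$. For $\eta=0.1$, $0.2$ and $0.3$, these equations give $\alpha\approx0.72$, $0.42$ and $0.06$. In the last case the method is almost always right, while reporting a confidence of six percent.

## 5. Discussion and Conclusions

With a dense code, Bradley-Terry decoding keeps more than 92 percent of the usual radius $\Delta/2$ and all of the capacity. With zeros, it has no worst-case guarantee in terms of the distance, and it loses part of the capacity. Even where it predicts well, the reported probability of the true class stays below one, because the wrong classes jointly fit the noise.

Independent errors are an idealization, since real classifiers share their training data. Two questions also remain for $\theta<1$. Theorem 3 proves success only on an interval just below capacity. This determines the shortest usable length, but it leaves lower rates open. The theorem also concerns approximate global minimizers, and we do not know whether every stationary point behaves in the same way.

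## References

E. L. Allwein, R. E. Schapire, and Y. Singer. Reducing multiclass to binary: a unifying approach for margin classifiers. *Journal of Machine Learning Research*, 1:113–141, 2000.

I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Cambridge University Press, second edition, 2011.

T. G. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, 2:263–286, 1995.

M. E. Dyer, Z. Füredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures and Algorithms*, 3:91–106, 1992.

T. Hastie and R. Tibshirani. Classification by pairwise coupling. *The Annals of Statistics*, 26:451–471, 1998.

T.-K. Huang, R. C. Weng, and C.-J. Lin. Generalized Bradley-Terry models and multi-class probability estimates. *Journal of Machine Learning Research*, 7:85–115, 2006.

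V. Kaibel. Low-dimensional faces of random 0/1-polytopes. arXiv:math/0311393, 2003.

A. Klautau, N. Jevtić, and A. Orlitsky. On nearest-neighbor error-correcting output codes with application to all-pairs multiclass support vector machines. *Journal of Machine Learning Research*, 4:1–15, 2003.

G. Kumoi. When is product decoding of ECOC MAP-consistent? Pair structure and the n-vs-rest codes. arXiv:2611.33044, 2026.

G. Kumoi, H. Yagi, M. Kobayashi, and S. Hirasawa. The reliability function of error-correcting output codes with noisy binary classifiers. arXiv:2611.33068, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

T. Takenouchi and S. Ishii. Ternary Bradley-Terry model-based decoding for multi-class classification and its extensions. *Machine Learning*, 85:249–272, 2011.

B. Zadrozny. Reducing multiclass to binary by coupling probability estimates. In *Advances in Neural Information Processing Systems 14*, pages 1041–1048, 2002.

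## Appendix A. Proof of Theorem 1

**Part 1.** Let each problem give weight $r_i$ to the set $I_i^+$ and weight $1-r_i$ to the set $I_i^-$. Let $n_W$ be the total weight of a set $W$, and put $p(W)=\sum_{j\in W}p_j$. Since the code is dense,

$$l(\mathbf p)=-\sum_Wn_W\log p(W),\qquad e_y=\sum_{W\not\ni y}n_W.$$

All sums run over sets with $n_W>0$. At a minimizer, these sets have $p(W)>0$.

Take $j\ne y$ with $p_j>0$. Moving mass from $j$ to $y$ cannot decrease $l$, so

$$\sum_{W\ni y,\ W\not\ni j}\frac{n_W}{p(W)}\le\sum_{W\ni j,\ W\not\ni y}\frac{n_W}{p(W)}.$$

On the left, $p(W)\le1-p_j$. The weights $n_W$ in the two sums add up to the distance between $y$ and $j$. Hence

$$\Delta\le\sum_{W\ni j,\ W\not\ni y}n_W\left(1+\frac{1-p_j}{p(W)}\right).$$

Averaging over such $j$ with any probability weights $\gamma_j$ gives

$$\Delta\le e_y\max_{W\not\ni y,\ p(W)>0}F(W),\qquad F(W)=\sum_{j\in W}\gamma_j\left(1+\frac{1-p_j}{p(W)}\right).\tag{8}$$

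Suppose a wrong class $t$ has the largest probability $w=p_t$, and put $M=1/c_k>2$. We choose weights for which $F\le M$. Then (8) gives $e_y\ge c_k\Delta$, which proves part 1.

If $Mw\ge1$, take $\gamma_t=1$. Then $F\le1/w\le M$.

Otherwise $w<1/2$, and the other $k-2$ wrong classes have total mass $\beta=1-w-p_y\ge1-2w$. Take

$$\gamma_t=Mw,\qquad\gamma_j=ap_j\quad(j\ne y,t),\qquad a=\frac{1-Mw}\beta\in(0,1).$$

Let $s=p(W\setminus\{t\})\in[0,\beta]$. If $t\notin W$, then $F(W)\le a(s+1)<M$. If $t\in W$, then $\sum_{j\in W\setminus\{t\}}p_j^2\ge s^2/(k-2)$, so

$$F(W)\le G(s)\equiv Mw+as+\frac{Mw(1-w)+as-as^2/(k-2)}{w+s}.$$

By polynomial division, $G$ is a nondecreasing affine function plus a multiple of $1/(w+s)$. It is therefore convex or increasing, and its maximum on $[0,\beta]$ is at an endpoint.

We have $G(0)=M$. The inequality $G(\beta)\le M$ is equivalent to

$$1-Mw^2-\frac{(1-Mw)\beta}{k-2}\le(M-1)(w+\beta).$$

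The left side decreases in $\beta$ and the right side increases, so it suffices to take $\beta=1-2w$. The inequality then reads $2-w-b\le M(1-w+w(w-b))$, which holds by (3).

**Part 2.** Choose a rational $w\in(1/k,1/2)$ at which the ratio in (3) is less than $c$. Then $0<b<w$. For a small rational $\epsilon\ge0$, let each class face all the others, with the following outcome weights.

| Class | Wins | Losses |
|---|---|---|
| $y$ | $0$ | $1-w+\epsilon$ |
| $t$ | $w(w-b)$ | $(1-w)(1+w-b)$ |
| each other class | $0$ | $1-b$ |

Multiplying by a common denominator gives a dense code with hard outputs. Every row except the first has total $1-b$. Up to the common factor, for $\epsilon<w-b$,

$$\Delta=2-w-b+\epsilon,\qquad e_y=1-w+w(w-b)+\epsilon.$$

Thus $e_y<c\Delta$ for small $\epsilon$.

The objective is a sum of strictly convex functions $f_j(p_j)$, so the minimizer is unique. For $\epsilon=0$, every $f_j'$ equals 1 at the point with $p_y=p_t=w$ and all other $p_j=b$. This point is therefore the minimizer.

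For small $\epsilon>0$ the minimizer remains interior, so the $f_j'$ have a common value there. If that value were at most 1, then $p_y<w$, $p_t\le w$ and all other $p_j\le b$, and the sum would be less than one. So it exceeds 1. This gives $p_t>w$ and $p_j>b$ for $j\ne y,t$, and hence $p_y<w<p_t$.

## Appendix B. Proof of Theorem 2

Let $L=3\Delta+1$. The classes are $y,t,t'$ and $U=\{u_1,\ldots,u_L\}$. The problems and their outputs are as follows.

1. $\{y,t\}$ beats $\{t'\}\cup U$, and $\{y,t'\}$ beats $\{t\}\cup U$, each $\Delta$ times.
2. For all $a<a'$, class $u_a$ beats $u_{a'}$ a total of $\Delta$ times.
3. Class $u_L$ beats $y$ once.

The minimum distance is $\Delta$, and $e_y=1$. Take $\mathbf p$ proportional to the vector with $p_y=0$, $p_t=p_{t'}=1$ and $p_{u_a}=\epsilon^a$. Letting $\epsilon\to0$ shows that $\inf l\le2\Delta\log2$.

Now suppose $l(\mathbf p)\le(2\Delta+1)\log2$. Every $p_{u_a}$ is positive, and we may assume $p_y>0$. Write $u_{L+1}=y$. Since $1+x\ge2\sqrt x$,

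$$l(\mathbf p)\ge\sum_{a=1}^L\log\left(1+\frac{p_{u_{a+1}}}{p_{u_a}}\right)\ge L\log2+\frac12\log\frac{p_y}{p_{u_1}}.$$

Therefore $p_y\le4^{-\Delta}p_{u_1}$.

## Appendix C. Solutions of the Limit Problem

The objective of (6) is lower semicontinuous on a compact set and is finite at $(0,\pi)$, so a solution $(\alpha^*,z^*)$ exists. Write

$$u^*=\alpha^*X+(1-\alpha^*)z^*,\qquad q^*=q(u^*),\qquad\mu^*=\mu(u^*).$$

When $q^*>0$, the gradient of $\ell_r(\mu(u))$ at $u^*$ is

$$g=h\,v_{\mu^*},\qquad h=\ell_r'(\mu^*)/q^*.$$

All of these are functions of $\omega$.

**Lemma 6** *Suppose either that the conditions of Theorem 5 hold, or that Assumption 2 holds and $0<R<R_\theta$, with $R$ close enough to $R_\theta$ if $\theta<1$. Then $0<\alpha^*<1$, all entries of $z^*$ are positive, and $E\,K(z^*)=R$. There are $\lambda>0$ and a scalar function $\kappa(\omega)$ such that*

$$g=\kappa\mathbf 1-\lambda\log(z^*/\pi),\qquad E\kappa=\lambda R,\qquad E\,g\cdot X=0.\tag{9}$$

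*Under Assumption 2, $\alpha^*\to0$, $z^*\to\nu_r$ and $\lambda\to0$ as $R\uparrow R_\theta$.*

**Proof.** The objective is infinite at $\alpha=1$, so $\alpha^*<1$. We first work under Assumption 2.

*Step 1: exact fits.* Suppose that $(\alpha,z)$, with $\alpha<1$, gives $\mu=r$ for every $\omega$. Then $v_r\cdot(\alpha X+(1-\alpha)z)=0$, and calibration gives $v_r\cdot E[z\mid r]=0$. By Jensen's inequality and (7),

$$E\,K(z)\ge E\,K(E[z\mid r])\ge R_\theta.$$

Equality forces $z=\nu_r$, and then $\alpha=0$. So no exact fit is feasible for $R<R_\theta$, and $(0,\nu_r)$ is the only one for $R=R_\theta$.

The profile $(R/R_\theta)\nu_r+(1-R/R_\theta)\pi$ is feasible. Hence the optimal value tends to $E\,\ell_r(r)$ as $R\uparrow R_\theta$. By compactness and lower semicontinuity, all solutions tend to $(0,\nu_r)$. In particular $q^*>0$ for $R$ near $R_\theta$. If $\theta=1$, then $q^*=1$ for every $R$.

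*Step 2: the multiplier.* By first-order optimality, $z^*$ minimizes $E\,g\cdot z$ subject to $E\,K(z)\le R$. This minimum is zero. Indeed, $g\cdot u^*=0$, and either $\alpha^*=0$ or stationarity in $\alpha$ gives $E\,g\cdot X=E\,g\cdot z^*$.

Without the constraint, the profile $(r,1-r,0)$ gives the value $E\,h(r-\mu^*)$. This is negative, since the fit is not exact. The constraint has a Lagrange multiplier $\lambda$ because $K(\pi)<R$, and it follows that $\lambda>0$.

Thus $E\,K(z^*)=R$, and $z^*(\omega)$ minimizes $g\cdot z+\lambda K(z)$. So $z^*$ is proportional to $\pi e^{-g/\lambda}$. This proves positivity and the first equation in (9). The second follows from $E\,g\cdot z^*=0$. Subtracting the first two coordinates in (9) gives

$$h=-\lambda\log(z_+^*/z_-^*).\tag{10}$$

As $R\uparrow R_\theta$, we have $h\to0$, while the logarithm tends to $\operatorname{logit}r$. The latter is nonzero for some $\omega$, so $\lambda\to0$.

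*Step 3: $\alpha^*>0$.* With $t=\operatorname{logit}\mu$, we have $(e^H)''=e^H(t^2-2-2\cosh t)<0$. Hence $\phi$ is convex.

Suppose $\alpha^*=0$. Then $E\,\phi(\mu^*)\le R$ by (7). With $\bar\mu=E[\mu^*\mid r]$, the pair $(0,\nu_{\bar\mu})$ is therefore feasible, and strict convexity of $\ell_r$ forces $\mu^*=\bar\mu$. So $\mu^*$ and $h=-\lambda\operatorname{logit}\mu^*$ depend only on $r$. Calibration now gives

$$E\,g\cdot X=E\big[h\,(r-\mu^*)\,1_{X\ne0}\big].$$

Since $h$ has the sign of $\mu^*-r$, the product $h(r-\mu^*)$ is nonpositive. It vanishes only if $\mu^*=r$ and $h=0$, which requires $r=1/2$. By Assumption 2, $E\,g\cdot X<0=E\,g\cdot z^*$. Increasing $\alpha$ then lowers the objective, a contradiction. Thus $\alpha^*>0$, and stationarity in $\alpha$ gives the last equation in (9).

*Hard outputs.* An exact fit would need $\alpha=0$ and $E\,K(z)=\log2>R$. So Step 2 applies unchanged.

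If $\alpha^*=0$, Jensen's inequality shows that $z^*$ gives the reported side a constant mass $1-\delta>1/2$, where $\log2-H(\delta)=R$. The bound on $R$ means that $\delta>\eta$. The derivative of the objective in $\alpha$ is then $1-(1-\eta)/(1-\delta)<0$, again a contradiction. ∎

## Appendix D. Two Properties of Random Codes

We regard $\omega_i=(x_{yi},r_i)$ and each row $x_j$ as functions of a uniformly chosen column $i$. Let $\hat E$ be the expectation over this choice, and put $\|f\|^2=\hat E|f|^2$, where $|\cdot|$ is the Euclidean norm. Terms written $o(1)$ tend to zero in probability, uniformly in $\mathbf p$.

The first lemma shows that strictly feasible profiles occur among the wrong rows.

**Lemma 7** *Let $z$ be a positive profile with $E\,K(z)<R$. Given $\omega_1,\ldots,\omega_m$, let $Q$ be the law of a row whose entries are independent with distributions $z(\omega_i)$. With probability tending to one, we can select $m^3$ wrong classes whose rows have a joint law within total variation distance $o(1)$ of independent draws from $Q$.*

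**Proof.** Fix $R'$ with $E\,K(z)<R'<R$, and let $\Lambda=dQ/d\pi^m$. Under $Q$, $\log\Lambda$ is a sum of bounded independent terms with mean $m\hat EK(z)=m(E\,K(z)+o(1))$. By Hoeffding's inequality, $Q(\Lambda>e^{mR'})$ is exponentially small.

Accept each wrong row with probability $\Lambda e^{-mR'}$ if this number is at most one, and reject it otherwise. The acceptance probability is $(1-o(1))e^{-mR'}$, so exponentially many rows are accepted. They are independent, with law $Q$ conditioned on $\Lambda\le e^{mR'}$. Keep the first $m^3$. ∎

The second lemma controls all mixtures of rows at once. Fix a solution as in Lemma 6, and let $\tau>0$ be a lower bound on the entries of $z^*$. Write $v=v_{\mu^*}$. For a probability vector $\mathbf p$, define

$$u=\sum_jp_jx_j,\qquad T=\|v\cdot u\|^2,\qquad V=(p_y-\alpha^*)^2+\sum_{j\ne y}p_j^2,$$

$$s_j=R-\hat E\big[x_j\cdot\log(z^*/\pi)\big],\qquad\sigma=\sum_{j\ne y}p_js_j.$$

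**Lemma 8** *There is $C>0$, depending only on $\tau$ and $\theta$, such that for all $\mathbf p$,*

$$\sigma\ge-o(1)\qquad\text{and}\qquad V+\|u-u^*\|^2\le C(T+\sigma)+o(1).$$

**Proof.** Fix $N$. We first treat vectors that give positive weight to at most $N$ wrong classes. Label these classes $1,\ldots,n$ so that $p_1\ge\cdots\ge p_n$, and put

$$\zeta_a=\hat E[x_a\mid\omega,x_1,\ldots,x_{a-1}].$$

By the chain rule, $\sum_{a\le b}\hat EK(\zeta_a)$ is the conditional divergence, given $\omega$, of the empirical law of $(x_1,\ldots,x_b)$ from $\pi^b$. For fixed rows there are polynomially many conditional empirical laws, and one with divergence $D$ has probability at most $e^{-mD}$ (Csiszár and Körner, 2011, Chapter 2). There are at most $k^b$ choices of rows. A union bound therefore gives

$$\sum_{a\le b}\big(\hat EK(\zeta_a)-R\big)\le o(1),$$

simultaneously for all $b\le N$ and all choices of distinct wrong rows.

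The $a$th summand equals $\hat E\,\mathrm{KL}(\zeta_a\|z^*)-s_a$. Since the $p_a$ decrease, summation by parts yields $\sum_ap_a\hat E\,\mathrm{KL}(\zeta_a\|z^*)\le\sigma+o(1)$. For probability vectors, Pinsker's inequality gives $|\zeta-z|^2\le\frac12|\zeta-z|_1^2\le\mathrm{KL}(\zeta\|z)$. Hence

$$\sum_ap_a\|\zeta_a-z^*\|^2\le\sigma+o(1).\tag{11}$$

In particular, $\sigma\ge-o(1)$.

Now write $u-u^*=A+B$, where

$$A=\sum_ap_a(\zeta_a-z^*),\qquad B=(p_y-\alpha^*)(x_y-z^*)+\sum_ap_a(x_a-\zeta_a).$$

By convexity and (11), $\|A\|^2\le\sigma+o(1)$. The first term of $B$ is a function of $\omega$, and the others are martingale differences. So the terms of $B$ are orthogonal, and so are those of $v\cdot B$. This gives $\|B\|^2\le2V$, and

$$\|u-u^*\|^2\le4V+2\sigma+o(1).\tag{12}$$

We next bound the terms of $v\cdot B$ from below, using $v_+-v_-=1$. On the columns where $x_{yi}\ne0$, we have $|v\cdot(x_y-z^*)|\ge\tau$. These columns form a fraction $\theta+o(1)$. The conditional variance of $v\cdot x_a$ is at least

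$$\zeta_{a,+}\,\zeta_{a,-}\ge\tau^2/4-|\zeta_a-z^*|^2.$$

The last inequality holds because either both factors are at least $\tau/2$ or the right side is negative. Using $p_a^2\le p_a$ and (11),

$$\|v\cdot B\|^2\ge\frac{\theta\tau^2}4V-\sigma-o(1).$$

On the other hand, $v\cdot u^*=0$ and $|v|\le1$, so $\|v\cdot B\|^2\le2T+2\sigma+o(1)$. Therefore

$$V\le\frac{12}{\theta\tau^2}(T+\sigma)+o(1).$$

Together with (12), this proves the claim for these vectors, with $C$ independent of $N$.

For general $\mathbf p$ we use Maurey's sampling argument (Pisier, 1981). Draw $N$ classes independently from $\mathbf p$. Let $\mathbf p'$ be their empirical distribution, with corresponding $u'$ and $\sigma'$. Since the $x_j$ and $s_j$ are bounded, the expectation of

$$|\mathbf p'-\mathbf p|^2+\|u'-u\|^2+(\sigma'-\sigma)^2$$

is $O(1/N)$, uniformly in $\mathbf p$ and $m$. So some outcome changes each of $V$, $T$, $\sigma$ and $\|u-u^*\|^2$ by only $O(N^{-1/2})$. Apply the first case to that outcome. Since $N$ is arbitrary, the lemma follows. ∎

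## Appendix E. Proof of Theorems 3 and 5

**Below capacity.** Take a solution of (6) as in Lemma 6, and let $\Phi=E\,\ell_r(\mu^*)$.

Apply Lemma 7 to $z=(1-\epsilon)z^*+\epsilon\pi$. Give weight $\alpha^*$ to $y$, and spread the rest evenly over the selected classes. By Hoeffding's inequality, the average of their rows is within $o(1)$ of $z(\omega_i)$ in every column. Since $\epsilon>0$ is arbitrary,

$$\frac1m\inf l\le\Phi+o(1).\tag{13}$$

Now take any $\mathbf p$ with $l(\mathbf p)<\infty$. In each column, write $q=q(u)>0$ and $\delta=\mu(u)-\mu^*$. Then $v\cdot u=q\delta$ and $g\cdot u=hq\delta$. Since $\ell_r''\ge1$,

$$\begin{aligned}\ell_r(\mu(u))-\ell_r(\mu^*)&\ge hq^*\delta+\frac{\delta^2}2\\&=g\cdot u+h(q^*-q)\delta+\frac{\delta^2}2\\&\ge g\cdot u+\frac{(v\cdot u)^2}4-h^2(q-q^*)^2.\end{aligned}\tag{14}$$

By (9) and the law of large numbers, $\hat E\,g\cdot x_y=o(1)$, and $\hat E\,g\cdot x_j=\lambda s_j+o(1)$ uniformly in $j\ne y$. Thus $\hat E\,g\cdot u=\lambda\sigma+o(1)$. By (10), $|h|\le\lambda\log(1/\tau)$.

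Put $\lambda'=\min(\lambda,1/4)$. Averaging (14) over the columns and applying Lemma 8 gives

$$\frac{l(\mathbf p)}m-\Phi\ge\frac{\lambda'}C\left(V+\|u-u^*\|^2\right)-\lambda^2\log^2(1/\tau)\,\|q-q^*\|^2-o(1).$$

If $\theta=1$, then $q=q^*=1$, and the subtracted term vanishes.

If $\theta<1$, then $|q-q^*|\le|u-u^*|$. By Lemma 6, we may keep $\tau$ and $C$ fixed as $R\uparrow R_\theta$, while $\lambda\to0$. So there is $R_0<R_\theta$ such that $\lambda^2\log^2(1/\tau)\le\lambda'/C$ for $R_0<R<R_\theta$.

In both cases,

$$\frac{l(\mathbf p)}m-\Phi\ge\frac{\lambda'}CV-o(1).$$

By (13), every approximate minimizer has $V\to0$ in probability. This is (5), with $\alpha(R)=\alpha^*$. It also shows that $\alpha^*$ is the same for all solutions of (6). Lemma 6 gives the limit of $\alpha(R)$, which completes the proof of Theorem 5 and of part 1 of Theorem 3.

**Above capacity.** Let $R>R_\theta$. Since $E\,K(\nu_r)=R_\theta$, Lemma 7 applies to $z=\nu_r$. We may treat the $N=m^3$ selected rows as independent draws from $Q$.

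For each selected class, define $\mathbf a_j\in[-1,1]^m$ by $a_{ji}=v_{r_i}\cdot x_{ji}$. Given $\omega_1,\ldots,\omega_m$, these entries are independent, with mean zero and variance at least a constant $\gamma>0$. Put

$$\bar{\mathbf a}=\frac1N\sum_j\mathbf a_j,\qquad S=\frac1N\sum_j\mathbf a_j\mathbf a_j^T.$$

Then $E|\bar{\mathbf a}|^2\le m^{-2}$ and $ES\succeq\gamma I$. The expected squared Frobenius norm of $S-ES$ is at most $1/m$. Hence, with probability tending to one, $S\succeq(\gamma/2)I$ and $|\bar{\mathbf a}|\le m^{-3/4}$. On this event,

$$|\mathbf a_j^TS^{-1}\bar{\mathbf a}|\le2m^{-1/4}/\gamma<1$$

for all selected $j$ and large $m$.

Let $p_j$ be proportional to $1-\mathbf a_j^TS^{-1}\bar{\mathbf a}$ on the selected classes, and zero elsewhere. Then $\sum_jp_j\mathbf a_j$ is proportional to $\bar{\mathbf a}-SS^{-1}\bar{\mathbf a}=0$. This says that $q_i^+=r_iq_i$ for every $i$. With probability tending to one, every problem involves a selected class, so all $q_i>0$. Thus $\mathbf p$ minimizes every term of (1), and $p_y=0$. This proves part 2 of Theorem 3.
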